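\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}

\title{Elementary Proofs of the Minimax Risks\\ under Wasserstein Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein contamination models data in which an adversary may have moved every observation slightly. Chao and Dobriban developed a minimax theory for this model. Their proof of the optimal rate for pointwise density estimation uses optimal transport maps, a density bound along Wasserstein geodesics, and the Benamou--Brenier formula.

We give a short proof that needs none of these. The upper bound follows from \emph{H\"older's inequality for an arbitrary coupling}, and the lower bound from \emph{one explicit change of variables}. We also derive their theorems on location estimation and fixed-design regression from one averaging inequality, proved in a few lines, in place of the Hunt--Stein theorem. The arguments show in addition that least squares is exactly minimax in every $\ell_q^r$ loss. They also correct the density rate when the contaminated density must be smoother than the clean one.
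\end{abstract}

\section{Introduction}

A drifting sensor or a change of laboratory affects all measurements at once, each by a small amount. One way to model this is to let an adversary replace a clean observation $Z\in\R^p$ by any $Z'$ with $(\E\|Z'-Z\|_q^r)^{1/r}\le\ep$. \citet{CD} determined how accurately one can estimate a location parameter, a regression parameter, and the value of a density from such data. Their main result on density estimation is that the best possible error for an $s$-H\"older density has order
\[
n^{-\frac{s}{2s+p}}\vee\ep^{\frac{s}{s+1+p/r}}.
\]
How much optimal transport theory is needed to explain the second exponent?

The definition of the Wasserstein distance is enough. A kernel of bandwidth $h$ has slope of order $h^{-p-1}$, and it registers the move from $Z$ to $Z'$ only if \emph{one of the two endpoints} lies in its window. This event has probability $O(h^p)$. H\"older's inequality therefore bounds the contamination bias by a multiple of $\ep h^{-p-1}h^{p(1-1/r)}=\ep h^{-1-p/r}$. Conversely, moving the points of the window by a distance of order $h^{s+1}$ can change the density by order $h^s$, at cost $h^{s+1+p/r}$. These two calculations are the core of our proof.

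\begin{table}[t]
\centering
\small
\caption{The results of \citet{CD} that we reprove, and the tools used.}
\label{sum}
\medskip
\begin{tabular}{@{}p{3.9cm}p{6.7cm}p{4.7cm}@{}}
\toprule
\textbf{Problem}&\textbf{Original proof}&\textbf{Proof here}\\
\midrule
Location, joint\newline contamination
&Reduction to regression, sufficiency,\newline Hunt--Stein theorem
&Averaging (Lemma~\ref{avg})\\
\midrule
Location, i.i.d.\newline contamination
&Hunt--Stein theorem, optimization over a three-term decomposition of the perturbation
&Averaging,\newline bias--variance identity\\
\midrule
Linear regression
&Hunt--Stein theorem, separately for\newline prediction and estimation
&Averaging,\newline one symmetrization\\
\midrule
Density, upper bound
&Optimal maps, density bound on geodesics, a limit for $q\in\{1,\infty\}$, duality for $r=1$
&H\"older's inequality\newline (Lemma~\ref{shift})\\
\midrule
Density, lower bound
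&Benamou--Brenier formula,\newline classical lower bound quoted
&One change of variables,\newline giving both terms\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows; see also Table~\ref{sum}.
\begin{enumerate}
\item We prove the density theorem (Theorem~\ref{dens}) in every dimension, for all $q\in[1,\infty]$, $r\in[1,\infty)$, and all losses allowed by \citet{CD}, with no case distinction in $q$ or $r$. Their rate is recovered whenever the smoothness $s'$ of the contaminated density is at most $s$. For $s'>s$ their lower bound is false as stated, and the same proof gives the correct rate.

\item We prove their three theorems on location estimation, including both exact formulas (Theorems~\ref{jc} and~\ref{ic}).

\item We prove their bounds for fixed-design regression, making explicit a normalization of the noise levels that these bounds require (Theorem~\ref{reg}). The proof shows that least squares is \emph{exactly} minimax for both prediction and estimation, for every $q$. They had obtained this for prediction with $q=2$.
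\end{enumerate}
This covers every entry of their summary table. We do not treat the random-design extension in their appendix.

\subsection{Notations}

Throughout, $q\in[1,\infty]$ and $r\in[1,\infty)$ are fixed. We write $a\vee b=\max\{a,b\}$, use a bar for a sample average, and let $e_1$ be the first standard basis vector. The letter $S$ denotes a uniform random sign, independent of all other randomness.

For a random vector $\xi$, put $\|\xi\|_{q,r}=(\E\|\xi\|_q^r)^{1/r}$. The distance $W_{q,r}(\mu,\nu)$ is the infimum of the \emph{cost} $\|Z'-Z\|_{q,r}$ over couplings of $Z\sim\mu$ and $Z'\sim\nu$.

The function $\cL(u)=\|u\|_q^r$ is even and convex, so
\begin{equation}\label{cvx}
\cL(c+u)+\cL(c-u)\ge2\cL(u)\qquad\text{for all }c,u.
\end{equation}
We call $\xi$ \emph{centered} if $c=0$ minimizes $\E\cL(\xi+c)$. By \eqref{cvx}, a vector whose law is symmetric about zero is centered. When $q=r=2$, being centered means having mean zero.

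\subsection{Contamination Models and Minimax Risk}

The clean sample $Z_1,\dots,Z_n$ is i.i.d.\ with law $\mu$, and we observe $Z_1',\dots,Z_n'$. We use the two models of \citet{CD}.
\begin{enumerate}
\item \textbf{I.I.D.\ Contamination (IC):} the $Z_i'$ are i.i.d.\ with a law $\nu$ such that $W_{q,r}(\mu,\nu)\le\ep$.
\item \textbf{Joint Contamination (JC):} the infimum of $(n^{-1}\sum_i\E\|Z_i'-Z_i\|_q^r)^{1/r}$ over couplings of the two samples is at most $\ep$.
\end{enumerate}
Taking products of couplings shows that IC is a special case of JC. In upper bounds we fix a coupling of cost at most $\ep$. One may equally take cost $\ep+\eta$ and let $\eta\downarrow0$, so the existence of optimal couplings is not needed.

The minimax risks $\M_I$ and $\M_J$ are the infima, over measurable estimators, of the largest expected loss over all clean laws in the model and all their contaminations. In particular, $\M_I\le\M_J$.

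\subsection{Related Work}

Estimation under Wasserstein contamination was studied by \citet{ZJS} and \citet{LL}, and pointwise density estimation under Huber contamination by \citet{LG}. The formulas and bounds reproved here are due to \citet{CD}, as are the least favorable perturbations of Section~\ref{loc}.

We know of no proof of the sharp density rate other than theirs, whose history is told by \citet{Dob}. Their first version used the Lipschitz constant of the kernel and obtained the contamination bias $\ep/h^2$ for $p=1$ and $r=2$, which is not sharp. They then turned to displacement interpolation, and the density bound along the interpolation is reported as the hardest step. Lemma~\ref{shift} shows that the Lipschitz argument becomes sharp once an indicator is kept.

Comparisons between Wasserstein distances and norms of negative smoothness appear in \citet{Loe}, \citet{Pey}, and \citet{NWB}; these also use dynamic optimal transport. Bounding an increment by weights at its two endpoints is a familiar device in Sobolev theory \citep{Haj}. Perturbing the identity map by a bump is a standard way to build hypotheses for estimating transport maps \citep{HR}.

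The statistical ingredients are classical. Lemma~\ref{avg} is the argument with uniform priors on large sets of \citet{GS}, specialized to symmetric noise; see also \citet[Chapter~5]{LC}. Higher-order kernels and Le Cam's two-point method can be found in \citet{Tsy}. We include the short arguments that we need.

\section{Location Parameter Estimation}\label{loc}

Let $Z_i=\theta+E_i$, where $\theta\in\R^p$ is unknown and the $E_i$ are i.i.d.\ with finite $r$th moment. The noise law is also unknown. It ranges over all laws for which $\bar E$ is centered and $\|\bar E\|_{q,r}\le s_n$, for a given $s_n>0$. The loss is $\|\hat\theta-\theta\|_q^r$.

\subsection{Joint Contaminations}

\begin{theorem}[Location estimation under JC]\label{jc}
For every $\ep\ge0$, we have $\M_J=(s_n+\ep)^r$, and the sample mean is minimax.
\end{theorem}

All our lower bounds for location and regression come from the next inequality. It says that if $\theta$ is seen through symmetric noise $U$, the plug-in estimator is minimax, even given side information $V$ that does not reveal the sign of $U$.

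\begin{lemma}[Averaging]\label{avg}
Let $U\in\R^p$ and $V$ be random vectors such that $(U,V)$ and $(-U,V)$ have the same law. For every matrix $B\in\R^{k\times p}$ and every measurable $\R^k$-valued function $\hat m$,
\[
R:=\sup_{\theta\in\R^p}\E\cL\bigl(\hat m(\theta+U,V)-B\theta\bigr)\ \ge\ \E\cL(BU).
\]
\end{lemma}

\begin{proof}
Let $a,b>0$ and $A=\{\|U\|_\infty\le a\}$. For fixed $y\in\R^p$, apply \eqref{cvx} with $c=\hat m(y,V)-By$ and $u=BU$. The two terms on the left have the same expectation on $A$, so
\[
\E\bigl[\cL(BU)\mathbf 1_A\bigr]\le\E\bigl[\cL\bigl(\hat m(y,V)-B(y-U)\bigr)\mathbf 1_A\bigr].
\]
Integrate over $y\in[-b,b]^p$, and substitute $\theta=y-U$ inside the expectation. On $A$ we have $\theta\in[-a-b,a+b]^p$. Tonelli's theorem therefore gives
\[
(2b)^p\,\E\bigl[\cL(BU)\mathbf 1_A\bigr]\le(2a+2b)^pR.
\]
Divide by $(2b)^p$, let $b\to\infty$, and then let $a\to\infty$.
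\end{proof}

\begin{proof}[Proof of Theorem~\ref{jc}]
\textbf{Upper bound.} By convexity, $\E\cL(\bar Z'-\bar Z)\le n^{-1}\sum_i\E\cL(Z_i'-Z_i)\le\ep^r$. Minkowski's inequality then gives $\|\bar Z'-\theta\|_{q,r}\le s_n+\ep$.

\textbf{Lower bound.} Take $E_i\sim\mathcal N(0,\gamma^2I_p)$, with $\gamma$ chosen so that $\|\bar E\|_{q,r}=s_n$. The contamination $Z_i'=Z_i+(\ep/s_n)\bar E$ has cost $\ep$, and
\[
Z_i'=(\theta+U)+V_i,\qquad U=(1+\ep/s_n)\bar E,\qquad V_i=E_i-\bar E.
\]
The Gaussian vector $U$ is symmetric and independent of the residuals $V=(V_1,\dots,V_n)$. Lemma~\ref{avg} with $B=I_p$ gives $\M_J\ge\E\cL(U)=(s_n+\ep)^r$.
\end{proof}

\subsection{Independent Contaminations}

Put $\sigma=\sqrt n\,s_n$. When $q=r=2$, the conditions on the noise say exactly that $\E E_1=0$ and $\E\|E_1\|_2^2\le\sigma^2$.

\begin{theorem}[Location estimation under IC]\label{ic}
For every $\ep\ge0$,
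\begin{equation}\label{icb}
\ep^r\vee(s_n+\ep/\sqrt n)^r\le\M_I\le(s_n+\ep)^r.
\end{equation}
If $q=r=2$, the sample mean is minimax, and
\[
\M_I=\begin{cases}(\sigma+\ep)^2/n,&(n-1)\ep\le\sigma,\\ \ep^2+\sigma^2/(n-1),&(n-1)\ep>\sigma.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $F(t)=\ep^2-t^2+(\sigma+t)^2/n$. Its derivative has the sign of $\sigma-(n-1)t$, so the last formula in the theorem equals $\max_{0\le t\le\ep}F(t)$.

\textbf{Upper bound.} The upper bound in \eqref{icb} follows from Theorem~\ref{jc}. For $q=r=2$, put $D=Z_1'-Z_1$ and $t=\|D-\E D\|_{2,2}$, so that $\|\E D\|_2^2+t^2\le\ep^2$. The bias--variance identity and Minkowski's inequality give
\[
\E\|\bar Z'-\theta\|_2^2=\|\E D\|_2^2+\frac1n\|E_1+D-\E D\|_{2,2}^2\le F(t).
\]

\textbf{Lower bound.} Use the Gaussian noise of the previous proof, for which $\|E_1\|_{q,r}=\sigma$. Let $t,\psi\ge0$ satisfy $\|(t/\sigma)E_1+\psi e_1\|_{q,r}\le\ep$, and set
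\[
Z_i'=Z_i+(t/\sigma)E_i+S\psi e_1.
\]
For either value of $S$ this is an i.i.d.\ contamination within the budget. Hence the worst-case risk of an estimator is at least its risk averaged over $S$. Now $Z_i'=(\theta+U)+V_i$, where
\[
U=(1+t/\sigma)\bar E+S\psi e_1,\qquad V_i=(1+t/\sigma)(E_i-\bar E),
\]
and Lemma~\ref{avg} gives $\M_I\ge\E\cL(U)$.

For $(t,\psi)=(\ep,0)$, this bound is $(s_n+\ep/\sqrt n)^r$. For $(t,\psi)=(0,\ep)$, it is at least $\ep^r$ by \eqref{cvx}. When $q=r=2$, every $t\in[0,\ep]$ is feasible with $\psi^2=\ep^2-t^2$, and then $\E\cL(U)=F(t)$.
\end{proof}

\section{Linear Regression}

Let $Y=X\theta+E$, where $X\in\R^{n\times p}$ is fixed and has rank $p$. Write $X^\dagger=(X^\top X)^{-1}X^\top$ and $P_X=XX^\dagger$. The noise ranges over all random vectors in $\R^n$ with finite $r$th moment such that
\begin{equation}\label{noise}
P_XE\text{ is centered},\qquad\|P_XE\|_{q,r}\le s_{\rm pred},\qquad\|X^\dagger E\|_{q,r}\le s_{\rm est},
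\end{equation}
where $s_{\rm pred},s_{\rm est}>0$. We observe $Y'=Y+\Delta$, where $\Delta$ is coupled arbitrarily with $Y$ and $\|\Delta\|_{q,r}\le\rho$. Let $\M_J^{\rm pred}$ and $\M_J^{\rm est}$ be the minimax risks for $X\theta$ and $\theta$ under the loss $\cL$.

Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\|Xv\|_q/\|v\|_q$ over $v\ne0$. Since $P_XE=X(X^\dagger E)$, we can lower $s_{\rm pred}$ to $\lambda_+s_{\rm est}$ if it is larger, and $s_{\rm est}$ to $s_{\rm pred}/\lambda_-$ if it is larger, without changing the class \eqref{noise}. So there is no loss of generality in assuming
\begin{equation}\label{norm}
\lambda_-\le s_{\rm pred}/s_{\rm est}\le\lambda_+.
\end{equation}

\begin{theorem}[Linear regression under JC]\label{reg}
For every $\rho\ge0$, the least squares predictor $P_XY'$ and estimator $X^\dagger Y'$ are exactly minimax. With the normalization \eqref{norm}, and $\|\cdot\|_{q\to q}$ the induced operator norm,
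\begin{align*}
s_{\rm pred}+\rho&\le(\M_J^{\rm pred})^{1/r}\le s_{\rm pred}+\|P_X\|_{q\to q}\,\rho,\\
\Bigl(s_{\rm est}+\frac{s_{\rm est}}{s_{\rm pred}}\rho\Bigr)\vee\bigl(\|X^\dagger\|_{q\to q}\,\rho\bigr)&\le(\M_J^{\rm est})^{1/r}\le s_{\rm est}+\|X^\dagger\|_{q\to q}\,\rho.
\end{align*}
In particular, $\M_J^{\rm pred}=(s_{\rm pred}+\rho)^r$ when $q=2$.
\end{theorem}

Condition \eqref{norm} is implicit in \citet{CD}, whose proof uses noise attaining the bounds in \eqref{noise}. It cannot be omitted: if one of the two constants can be lowered without changing the class, the corresponding lower bound fails at $\rho=0$.

\begin{proof}
Let $B=X$ for prediction and $B=I_p$ for estimation. The target is $B\theta$, and least squares has error $BX^\dagger(E+\Delta)$.

\textbf{Least squares is minimax.} Given any feasible pair $(E,\Delta)$, define
\[
\tilde E=S\bigl(P_X(E+\Delta)-\Delta\bigr),\qquad\tilde\Delta=S\Delta.
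\]
Then $P_X\tilde E=SP_XE$ and $X^\dagger\tilde E=SX^\dagger E$, so the new pair is feasible for every $\theta$. It produces the observation $X(\theta+U)$, where $U=SX^\dagger(E+\Delta)$ is symmetric. By Lemma~\ref{avg} with $V$ constant, the minimax risk is at least $\E\cL(BU)$. This is the risk of least squares at $(E,\Delta)$. As the pair was arbitrary, least squares is minimax, and the minimax risk is
\[
\sup_{(E,\Delta)}\|BX^\dagger(E+\Delta)\|_{q,r}^r.
\]

\textbf{Bounding the supremum.} Minkowski's inequality gives both upper bounds. By \eqref{norm} and continuity, some $v$ has $\|v\|_q=s_{\rm est}$ and $\|Xv\|_q=s_{\rm pred}$. The pair $E=SXv$, $\Delta=(\rho/s_{\rm pred})E$ gives the two lower bounds involving $s_{\rm pred}$. For the remaining one, take $E=0$ and a constant $\Delta$ maximizing $\|X^\dagger\Delta\|_q$ subject to $\|\Delta\|_q\le\rho$.
\end{proof}

\section{Pointwise Nonparametric Density Estimation}

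For $s>0$, let $l$ be the largest integer smaller than $s$, and define the H\"older seminorm
\[
[f]_s=\max_{|\beta|=l}\ \sup_{x\ne y}\frac{|D^\beta f(x)-D^\beta f(y)|}{\|x-y\|_2^{s-l}}.
\]
It is finite for smooth compactly supported functions, and $[f(\cdot/h)]_s=h^{-s}[f]_s$. Let $\cP_p(s,L)$ be the set of probability densities on $\R^p$ with $[f]_s\le L$.

Call a pair $(f,\tilde f)$ \emph{feasible} if $f\in\cP_p(s,L)$, $\tilde f\in\cP_p(s',L')$, and $W_{q,r}(f,\tilde f)\le\ep$. We observe an i.i.d.\ sample $Z_1',\dots,Z_n'$ from $\tilde f$ and estimate $f(x_0)$ at a fixed point $x_0$. The minimax risk is
\[
\M_I=\inf_{\hat f}\ \sup_{(f,\tilde f)\text{ feasible}}\E_{\tilde f}\,\Phi\bigl(|\hat f-f(x_0)|\bigr).
\]
Constants in $\lesssim$ and $\asymp$ may depend on $p,q,r,s,s',L,L'$ and the constant $D_\Phi$ below, but not on $n$, $\ep$, the bandwidth, or the pair.

\begin{theorem}[Density estimation under IC]\label{dens}
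Let $s,s',L,L'>0$ and $\bar s=s\vee s'$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(2x)\le D_\Phi\Phi(x)$ for all $x\ge0$. Then, for all $n\ge1$ and $\ep\in(0,1]$,
\[
\M_I\asymp\Phi\Bigl(n^{-\frac{\bar s}{2\bar s+p}}\vee\ep^{\frac{s}{s+1+p/r}}\Bigr).
\]
A kernel density estimator with bandwidth $n^{-1/(2\bar s+p)}\vee\ep^{1/(s+1+p/r)}$ attains this rate.
\end{theorem}

For $s'\le s$, this is the theorem of \citet{CD}, without their assumptions that $\Phi$ is convex and vanishes at zero.

They regard $s'\le s$ as the typical case, but state the first term as $n^{-s/(2s+p)}$ for every $s'$. For $s'>s$, our upper bound contradicts this when $\Phi(x)=x^2$ and $\ep=e^{-n}$. The reason is that the hypotheses in the classical lower bound over $\cP_p(s,L)$ are then too rough to be sampling densities. If all uncontaminated pairs $(f,f)$ with $f\in\cP_p(s,L)$ are added to the model, their rate does hold for every $s'$. The proof below gives this too, with the same kernel and with $s$ in place of $\bar s$ elsewhere.

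For the proof, translate so that $x_0=0$, and write
\[
Q=[-1,1]^p,\qquad h_n=n^{-\frac1{2\bar s+p}},\qquad h_\ep=\ep^{\frac1{s+1+p/r}},\qquad\delta=h_n^{\bar s}\vee h_\ep^s\le1.
\]
We must show that $\M_I\asymp\Phi(\delta)$.

\subsection{Upper Bound}

The contamination enters only through the following lemma.

\begin{lemma}[Shift of a localized function]\label{shift}
Let $\varphi:\R^p\to\R$ be $\Lambda$-Lipschitz for the $\ell_q$ norm and vanish outside a cube $A$ of volume $|A|$. If $f$ and $\tilde f$ are probability densities bounded by $M$, then
\[
\Bigl|\int\varphi\,(\tilde f-f)\Bigr|\le\Lambda\,(2M|A|)^{1-1/r}\,W_{q,r}(f,\tilde f).
\]
\end{lemma}

\begin{proof}
For any coupling of $Z\sim f$ and $Z'\sim\tilde f$,
\[
|\varphi(Z')-\varphi(Z)|\le\Lambda\,\|Z'-Z\|_q\,\mathbf 1\{Z\in A\text{ or }Z'\in A\}.
\]
The event has probability at most $2M|A|$. Take expectations, apply H\"older's inequality, and take the infimum over couplings.
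\end{proof}

\noindent\textbf{Kernel and estimator.} Fix a Lipschitz function $K$ on $\R^p$ that vanishes outside $Q$ and satisfies $\int K\pi=\pi(0)$ for all polynomials $\pi$ of degree less than $\bar s$. For instance, let $w(u)=(1-\|u\|_\infty)\vee0$. On this finite-dimensional space of polynomials, with inner product $\int\pi_1\pi_2w$, evaluation at zero is represented by some $\pi_0$, and $K=\pi_0w$ works. Set
\[
K_h(x)=h^{-p}K(x/h),\qquad\hat f_h=\frac1n\sum_{i=1}^nK_h(Z_i').
\]

\begin{proof}[Proof of the upper bound in Theorem~\ref{dens}]
Let $(f,\tilde f)$ be feasible.

\textbf{Bias.} The Taylor polynomial of $f$ at $x$ of degree $l$ approximates $f(x+y)$ with error $\lesssim\|y\|_2^s$, and $K_h$ reproduces this polynomial. Hence
\begin{equation}\label{taylor}
\Bigl|\int K_h(y)f(x+y)\,dy-f(x)\Bigr|\lesssim h^s\qquad(x\in\R^p,\ h>0).
\end{equation}
The same holds for $\tilde f$ with exponent $s'$. At $h=1$ the integral is at most $\|K\|_\infty$, so $\|f\|_\infty$ and $\|\tilde f\|_\infty$ are $\lesssim1$.

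Apply Lemma~\ref{shift} to $K_h$, with $\Lambda\lesssim h^{-p-1}$ and $A=hQ$. Together with \eqref{taylor}, it gives
\begin{equation}\label{bias}
|\E\hat f_h-f(0)|\lesssim h^s+\ep h^{-1-p/r}\le2h^s\qquad\text{for }h\ge h_\ep.
\end{equation}
From now on let $h=h_n\vee h_\ep$. If $s'\le s$, then $h^s=\delta$, so the bias is $\lesssim\delta$. If $s'>s$, then \eqref{taylor} for $\tilde f$ gives $|\E\hat f_h-\E\hat f_{h_\ep}|\lesssim h^{s'}\le\delta$. Using \eqref{bias} at $h_\ep$, the bias is again $\lesssim\delta$.

\textbf{Fluctuation.} Write $(\hat f_h-\E\hat f_h)/\delta=\sum_i\eta_i$, where the variables
\[
\eta_i=\frac{K_h(Z_i')-\E K_h(Z_i')}{n\delta}
\]
are independent with mean zero. Since $1/(nh^p)\le h_n^{2\bar s}\le\delta^2$ and $\tilde f$ is bounded,
\[
|\eta_i|\lesssim\frac1{nh^p\delta}\le1,\qquad\E\eta_i^2\lesssim\frac1{n^2h^p\delta^2}\le\frac1n.
\]
On a bounded interval, $e^u-1-u\lesssim u^2$. Thus $\E e^{\pm\eta_i}\le1+C/n$ for a constant $C$, and $\E e^{|\sum_i\eta_i|}\le2e^C$.

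\textbf{Risk.} For integers $k\ge0$ and $0\le u\le2^k$, we have $\Phi(u\delta)\le D_\Phi^k\Phi(\delta)$. Taking the least such $k$ shows that $\Phi(u\delta)\lesssim e^u\Phi(\delta)$ for all $u\ge0$. Therefore
\[
\E\Phi\bigl(|\hat f_h-f(0)|\bigr)\lesssim\Phi(\delta)\,\E e^{|\hat f_h-f(0)|/\delta}\lesssim\Phi(\delta).\qedhere
\]
\end{proof}

\subsection{A Matching Lower Bound}

We choose a map first, and let its Jacobian determine the perturbed density. The map itself then supplies the coupling.

\begin{proof}[Proof of the lower bound in Theorem~\ref{dens}]
\textbf{A flat base density.} Take a smooth compactly supported density $g_1$ that is a positive constant on $Q$, and put $g(x)=N^{-p}g_1(x/N)$. For a large fixed $N\ge1$, we have $[g]_s\le L/2$ and $[g]_{s'}\le L'/2$. On $Q$, the density $g$ equals a constant $c_0\in(0,1]$, and
\begin{equation}\label{mass}
\int_{hQ}g=h^p\int_Qg\le h^p\qquad(0<h\le1).
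\end{equation}

\textbf{The perturbation.} Fix a smooth function $\omega$ on $\R^p$ that vanishes outside $Q$ and whose derivative $b=\partial_1\omega$ satisfies $b(0)>0$. After multiplying $\omega$ by a small constant, we may assume
\[
|\omega|\le1,\qquad|b|\le1/2,\qquad[b]_s\le L/2,\qquad[b]_{s'}\le L'/2.
\]
For $h\in(0,1]$ and $\tau\ge s$, define
\[
T(x)=x+h^{\tau+1}\omega(x/h)\,e_1,\qquad f(x)=g(x)+c_0h^\tau b(x/h).
\]
The map $T$ changes only the first coordinate, and $\det DT(x)=\partial_1T_1(x)=1+h^\tau b(x/h)\ge1/2$. It is the identity outside $hQ$. Hence it is a diffeomorphism of $\R^p$ that maps $hQ$ onto itself. Since $g=c_0$ on $hQ$,
\[
f=(g\circ T)\det DT.
\]
By the change of variables formula, $f$ is a probability density, and $Z\sim f$ implies $T(Z)\sim g$. This coupling moves $Z$ by at most $h^{\tau+1}$, and only when $T(Z)\in hQ$. So \eqref{mass} gives
\begin{equation}\label{cost}
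W_{q,r}(f,g)\le h^{\tau+1+p/r}.
\end{equation}
By scaling, $[f]_s\le[g]_s+h^{\tau-s}[b]_s\le L$. Likewise $[f]_{s'}\le L'$ if $\tau\ge s'$.

\textbf{Two hypotheses.} The pair $(g,g)$ is feasible. Suppose that $(f,\tilde f)$ is also feasible, and that the two sample densities overlap in the sense that
\begin{equation}\label{overlap}
\int\min\{\tilde f^{\otimes n},g^{\otimes n}\}\ge1/2.
\end{equation}
Every real number is at distance at least $c_0b(0)h^\tau/2$ from one of $f(0)$ and $g(0)$. Adding the risks of any estimator under the two pairs, and then using the doubling property, we obtain
\[
\M_I\ge\tfrac14\,\Phi\bigl(c_0b(0)h^\tau/2\bigr)\gtrsim\Phi(h^\tau).
\]
We apply this twice.

\emph{Contamination term.} Take $\tau=s$, $h=h_\ep$, and $\tilde f=g$. The pair is feasible by \eqref{cost}, and \eqref{overlap} holds because the sample densities coincide. Thus $\M_I\gtrsim\Phi(h_\ep^s)$.

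\emph{Sampling term.} Take $\tau=\bar s$, $h=h_n$, and $\tilde f=f$. The pair is feasible because $f$ lies in both H\"older classes. By \eqref{mass}, $\int_{hQ}(f-g)^2/g\le h^{2\bar s+p}/4=1/(4n)$, while $f=g$ outside $hQ$. The Cauchy--Schwarz inequality gives
\[
\Bigl(\int|f^{\otimes n}-g^{\otimes n}|\Bigr)^2\le\Bigl(\int_{\{g>0\}}\frac{f^2}{g}\Bigr)^n-1\le\Bigl(1+\frac1{4n}\Bigr)^n-1<1,
\]
which implies \eqref{overlap}. Thus $\M_I\gtrsim\Phi(h_n^{\bar s})$.

The larger of the two bounds is $\M_I\gtrsim\Phi(\delta)$.
\end{proof}

\section{Discussion}

The Wasserstein constraint is used here in only two ways: the upper bounds hold for every coupling, and the lower bounds exhibit one. This is why the non-strictly convex cases $r=1$ and $q\in\{1,\infty\}$ need no separate treatment.

Lemma~\ref{shift} is narrower than the shift bound of \citet{CD}, which also applies to kernels of unbounded support. The minimax theorem requires only one kernel, so it is unaffected by this restriction. Our arguments leave open the exact IC risk for location estimation when $(q,r)\ne(2,2)$, and the minimax risk in regression with contaminated features.

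\end{document}
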